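# A Sublinear Algorithm for Integer Programming in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an integer program with a fixed number of variables, $m$ constraints and $\varphi$-bit coefficients. We solve it deterministically with $O(m+\varphi/\log\varphi)$ arithmetic operations on integers of $O(\varphi)$ bits, where division with remainder counts as one operation. This improves the bound $O(m+\varphi)$ of Eisenbrand and Laue for two variables. If operands of $O(2^{\sqrt\varphi})$ bits are admitted at unit cost, then $O(m+\sqrt\varphi)$ operations suffice.

## 1 Introduction

An *integer program* has the form $\max\{c^Tx \mid Ax\le b,\ x\in\mathbb Z^d\}$. When the dimension $d$ is fixed, two parameters determine its difficulty: the number $m$ of constraints, and the largest binary length, or *size*, $\varphi$ of a coefficient. The second parameter ties the problem to number theory, because greatest common divisors can already be computed by integer programs with $d=2$.

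Eisenbrand and Laue [7] solved the case $d=2$ with $O(m+\varphi)$ arithmetic operations on numbers of size $O(\varphi)$. This is the cost of reading the constraints plus that of one run of the Euclidean algorithm. We show that the second term can be made sublinear, in every fixed dimension. For each integer $k$ with $1\le k\le\sqrt\varphi$, our algorithm performs

$$O(m+\varphi/k)\quad\text{operations on integers of size}\quad O(\varphi+2^k).$$

The choice $k\approx\log\varphi$ keeps the operand size of [7] and saves a factor $\log\varphi$ in the second term. The choice $k\approx\sqrt\varphi$ reduces this term to its square root, at the price of very long operands.

### Related Work

Lenstra [14] gave the first polynomial algorithm for arbitrary fixed $d$. The table lists later operation counts together with ours.

| Method | Dimension | Operations |
|---|---|---|
| Feit [9] | 2 | $O(m\log m+m\varphi)$ |
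| Kanamaru, Nishizeki and Asano [11] | 2 | $O(m\log m+\varphi)$ |
| Eisenbrand and Rote [8] | 2 | $O(m+\varphi\log m)$ |
| Eisenbrand and Laue [7] | 2 | $O(m+\varphi)$ |
| Eisenbrand [6] with Clarkson [4] | fixed | $O(m+\varphi\log m)$, expected |
| **This paper**, operands of size $O(\varphi)$ | fixed | $O(m+\varphi/\log\varphi)$ |
| **This paper**, operands of size $O(2^{\sqrt\varphi})$ | fixed | $O(m+\sqrt\varphi)$ |

Recent work such as [19, 22] improves the dependence on $d$, which we do not try to optimize.

It is noted in [7] that $O(m+\varphi)$ is optimal if the gcd requires $\Omega(\varphi)$ operations. However, Bshouty [2] computed extended gcds with $O(\varphi/\log\varphi)$ operations, using rounding and indirect addressing. This is the best published bound that we know of for the gcd; see also [15]. We attain it for all integer programs in fixed dimension. With long operands we go below it, also for the gcd itself.

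We work in the *arithmetic model*. Addition, subtraction, multiplication, comparison and division with remainder of integers each cost one unit. A rational number is stored as a pair of integers, not necessarily coprime. Division with remainder is the basic step of the Euclidean algorithm, and Proposition 3 shows that exact division cannot replace it in our result. The algorithm is uniform, and all precomputation is included in its cost. We claim no improvement in bit complexity.

If an integer program is feasible, it has a solution of size $O(\varphi)$. If its optimum is finite, it has an optimal solution of this size [20, §17.1]. A feasible integer program is unbounded exactly if its linear relaxation is. After adding $2d$ bounds on the variables, it is therefore enough to treat the following problem.

**Problem 1.** Given $A\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^d$ with entries of size $O(\varphi)$, such that $\{x\in\mathbb R^d\mid Ax\le b\}$ is bounded, find an integer solution of $Ax\le b$ that maximizes $c^Tx$, or report that there is none.

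Throughout, $m\ge1$ and $\varphi\ge16$, logarithms are binary, and hidden constants may depend on $d$.

The algorithm has three layers. First we show that, after only $O(k)$ preparatory operations, any integer program with a constant number of bounded variables, a constant number of constraints and $O(k)$-bit coefficients can be solved with $O(1)$ operations. A look-up table would need $2^{\Omega(k)}$ operations to fill, so we use generating functions instead. Next we use such small programs to advance a lattice basis reduction by $k$ bits at constant cost. Finally we locate a thin part of the polytope that contains the optimum. Apart from basis reduction, this last step costs $O(m+\sqrt\varphi)$ operations.

## 2 Preliminaries from the Geometry of Numbers

### 2.1 Lattices

We write $\|\cdot\|$ for the Euclidean norm. A matrix $B$ with linearly independent columns $b_1,\dots,b_r$ is a *basis* of the lattice $B\mathbb Z^r$. The other bases are the matrices $BU$ with $U$ *unimodular*, that is, integral with determinant $\pm1$. Let $\operatorname{vol}(B)=\sqrt{\det B^TB}$. The *orthogonality defect* of $B$ is

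$$\delta(B)=\|b_1\|\cdots\|b_r\|/\operatorname{vol}(B).$$

It is invariant under scaling. Hadamard's inequality shows that $\delta(B)\ge1$, and that $b_i$ has distance at least $\|b_i\|/\delta(B)$ from the span of the other columns. Hence

$$|x_i|\,\|b_i\|\le\delta(B)\,\|Bx\|\qquad\text{for all }x\in\mathbb R^r\text{ and all } i. \tag{1}$$

Call $B$ and $B'$ *$\rho$-close* if there is a $\sigma>0$ with $\sigma\|Bx\|\le\|B'x\|\le\rho\sigma\|Bx\|$ for all $x\in\mathbb R^r$. This relation is symmetric, and the two matrices may have different numbers of rows. The left inequality implies $\operatorname{vol}(B')\ge\sigma^r\operatorname{vol}(B)$. Thus $\rho$-close matrices satisfy

$$\delta(B'U)\le\rho^r\,\delta(BU)\qquad\text{for every unimodular }U. \tag{2}$$

### 2.2 Flatness and Linear Programming

The *width* of a compact convex set $K$ along a vector $g$ is $w_g(K)=\max\{g^T(x-x')\mid x,x'\in K\}$. We use two classical results.

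**Theorem 1 (Khinchin's flatness theorem, see [12]).** *There is an integer $f=f(d)\ge1$ such that every full-dimensional compact convex set $K\subseteq\mathbb R^d$ without integer points satisfies $w_g(K)\le f$ for some nonzero $g\in\mathbb Z^d$.*

**Theorem 2 (Megiddo [17]).** *A linear program with a fixed number of variables, $m$ constraints and coefficients of size $O(\varphi)$ can be solved deterministically with $O(m)$ operations on numbers of size $O(\varphi)$.*

## 3 Small Integer Programs in Constant Time

Let $p(t)=\sum_jp_jt^j$ be a Laurent polynomial with coefficients in $\{0,\dots,T-1\}$. Then

$$p_j=\lfloor p(T)/T^j\rfloor \bmod T. \tag{3}$$

Reading coefficients as digits is a familiar device, used for example in Shamir's factoring algorithm [21] and Mazzanti's formula for the gcd [16]. The difficulty for us is that the exponents depend on the input. Repeated squaring takes $\Theta(k)$ operations for a $k$-bit exponent, which would cancel our whole gain.

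### 3.1 Powers of Two

Every integer function on a finite range can be evaluated with $O(1)$ operations if suitable constants are supplied for free [15, Corollary 6]. For $x\mapsto2^x$ we need constants that can be built in logarithmic time. We obtain them from the Bernstein polynomial of a step function.

**Lemma 1.** *Let $N=2^n$ with $n\ge1$. After a precomputation of $O(n)$ operations that depends only on $n$, one can compute $2^x$ for any given $x\in\{0,\dots,N-1\}$ with $O(1)$ operations. All numbers have size $2^{O(n)}$.*

*Proof.* Put $L=4N^2$ and $M=NL$. Define $s(j)=2^{\lfloor j/L\rfloor}$ for $0\le j<M$, and $s(M)=0$. Given $x$, let $u=2x+1$ and $v=2N-u$.

Let $J$ be binomially distributed with $M$ trials and success probability $u/(2N)$. Its mean is $(x+\frac12)L$, and $s(J)=2^x$ whenever $J$ deviates from the mean by less than $L/2$. By Hoeffding's inequality, this fails with probability at most $2e^{-L^2/(2M)}=2e^{-2N}$. Since $0\le s\le2^{N-1}$,

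$$|\mathbb E\,s(J)-2^x|\le2^Ne^{-2N}<1/2.$$

It thus suffices to compute the integer $S=(2N)^M\,\mathbb E\,s(J)=\sum_j s(j)\binom Mj u^jv^{M-j}$ and to round $S/(2N)^M$.

The number $S$ is the coefficient of $t^M$ in $F(t)(u+vt)^M$, where

$$F(t)=\sum_{j<M}s(j)t^j=\frac{t^L-1}{t-1}\cdot\frac{2^Nt^M-1}{2t^L-1}.$$

All coefficients of this product are nonnegative integers smaller than $T=2^N(2N)^M$. With $y=u+vT$, equation (3) gives

$$S=\lfloor F(T)\,y^M/T^M\rfloor\bmod T.$$

Only $y^M$ depends on $x$. We obtain it with a trick of Bshouty, Mansour, Schieber and Tiwari [3]. Let $W=2(2NT)^M$. From $y<2NT$ we get $y^M<W-y$. Since $W\equiv y\pmod{W-y}$, it follows that

$$y^M=W^M\bmod(W-y).$$

The precomputation produces $N$, $(2N)^M$, $T$, $T^M$, $F(T)$, $W$ and $W^M$. As $N$, $L$ and $M$ are powers of two, repeated squaring does this with $O(n)$ operations. All numbers have size $O(M^3\log N)=2^{O(n)}$. ∎

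### 3.2 Generating Functions

We now encode the feasible points of an integer program in a rational function. Barvinok [1] made this a general tool in fixed dimension. Here the generating function of a box is enough.

**Lemma 2.** *Consider integer programs with a fixed number of variables and constraints, whose coefficients have size at most $n$ and whose constraints include a lower and an upper bound for each variable. After a precomputation of $O(n)$ operations that depends only on $n$, each such program can be solved with $O(1)$ operations. All numbers have size $2^{O(n)}$.*

*Proof.* Introduce slack variables and a new first variable for the objective value, and shift all variables to make them nonnegative. The task becomes to find the lexicographically largest $y\in\{0,\dots,R-1\}^q$ with $Ey=e$. Here $q$ is constant, the entries of $E$ and $e$ have size $O(n)$, and $R=2^{O(n)}$ is a power of two, at least $2$, that depends only on $n$.

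Choose an integer $G=2^{O(n)}$ that exceeds $\|Ey-e\|_\infty$ on the whole box. Multiply the $i$-th equation by $G^i$ and add up. This gives one equation $a^Ty=\beta$ with coefficients of size $O(n)$. On the box it is equivalent to $Ey=e$, because the first nonzero entry of $Ey-e$ cannot be divisible by $G$.

Let $w=(R^{q-1},\dots,R,1)$, so that $w^Ty\in\{0,\dots,R^q-1\}$ is the lexicographic rank of $y$. Put $Q=4R^{q+1}$ and $T=Q^{R^q}$. Summing over the solutions $y$ in the box, define

$$S_0=\sum_{a^Ty=\beta}Q^{w^Ty},\qquad S_i=\sum_{a^Ty=\beta}y_i\,Q^{w^Ty}\quad(1\le i\le q).$$

The program is infeasible exactly if $S_0=0$. Otherwise, the weight $Q^{w^Ty^*}$ of the largest solution $y^*$ is at least $Q$ times that of any other solution. Therefore $|S_i/S_0-y_i^*|\le R^{q+1}/Q=1/4$, and rounding yields $y^*$.

It remains to compute the $S_i$. Let $z_i=Q^{w_i}T^{a_i}$. We have $z_i\neq1$, since $0<w_i<R^q$. Put

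$$\sigma_i=\sum_{j<R}z_i^j=\frac{z_i^R-1}{z_i-1},\qquad \sigma_i'=\sum_{j<R}jz_i^j=\frac{Rz_i^R-z_i\sigma_i}{z_i-1}.$$

Then $\prod_j\sigma_j$ and $\sigma_i'\prod_{j\ne i}\sigma_j$ are the values at $t=T$ of the Laurent polynomials

$$\sum_yQ^{w^Ty}\,t^{a^Ty}\qquad\text{and}\qquad\sum_yy_i\,Q^{w^Ty}\,t^{a^Ty},$$

where $y$ now runs over the whole box. Their coefficients are nonnegative and at most $R^{q+1}Q^{R^q-1}<T$. Their coefficients at $t^\beta$ are $S_0$ and $S_i$, so (3) applies.

The numbers $z_i$, $z_i^R$ and $T^\beta$ are powers of two. Their exponents have absolute value at most $2^{O(n)}$ and are computed with $O(1)$ operations. Lemma 1, with parameter $O(n)$, supplies these powers or their reciprocals. Everything else is a constant number of operations on fractions. ∎

## 4 Reducing a Lattice Basis

We first treat bases whose entries may be long but whose defect is small. The recursion is that of Hermite, Korkine and Zolotarev. As in Lehmer's gcd algorithm [13], short vectors are found from leading digits.

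**Lemma 3.** *Fix $r\le p$. After a precomputation of $O(n)$ operations that depends only on $n$, the following task takes $O(1)$ operations: given a basis $B\in\mathbb Z^{p\times r}$ with $\delta(B)\le2^n$, find a unimodular $U$ with*

$$\delta(BU)\le(10p)^{r(r-1)/2}.$$

*If the entries of $B$ have size at most $s$, then all numbers have size $O(s)+2^{O(n)}$.*

*Proof.* We use induction on $r$. For $r=1$ the defect is $1$. Let $r\ge2$, $\Delta=2^n$ and $\mu=\min_i\|b_i\|_\infty$. Let $Bx^*$ be a shortest nonzero lattice vector and $\lambda$ its length. Then $\lambda\le\min_i\|b_i\|\le p\mu$. By (1), we have $\lambda\ge\mu/\Delta$ and $\|x^*\|_\infty\le\Delta$, and $x^*$ is supported on

$$I=\{i\mid\|b_i\|_\infty\le p\Delta\mu\}.$$

Reorder the columns so that those in $I$ come first.

*Finding a short vector.* Let $X$ be the set of nonzero integer vectors $x$ that are supported on $I$ and satisfy $\|x\|_\infty\le\Delta$. Put $\eta=\mu/(r\Delta^2)$. Let $\tilde B$ have the columns $\lfloor b_i/\eta\rfloor$ for $i\in I$ and zero columns elsewhere. Its entries have absolute value at most $pr\Delta^3+1$, and

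$$\|Bx-\eta\tilde Bx\|_\infty\le\eta r\Delta=\mu/\Delta\le\lambda\qquad\text{for all }x\in X.$$

We minimize $\|\tilde Bx\|_\infty$ over $X$. By symmetry we may require $x_i\ge1$ for some $i\in I$, so this takes $|I|$ calls of Lemma 2. Since $x^*\in X$, the minimizer $x$ satisfies $\|Bx\|_\infty\le\|Bx^*\|_\infty+2\lambda\le3\lambda$.

*Moving it into the basis.* If $\alpha,\beta$ are integers in $[-\Delta,\Delta]$, not both zero, their extended gcd is given by the integer program

$$\min\{\alpha\xi+\beta\xi'\mid\alpha\xi+\beta\xi'\ge1,\ |\xi|,|\xi'|\le\Delta\}.$$

With at most $r-1$ further calls of Lemma 2, we thus find unimodular transformations of pairs of coordinates in $I$ that map $x$ to a multiple of the first unit vector. Let $V$ be the inverse of their product. Its entries have size $O(n)$, and its first column is $\pm x/\gcd(x)$.

The first column $v$ of $BV$ therefore satisfies $\|v\|^2\le9p\lambda^2$. Only the columns in $I$ have changed. Their lengths were at least $\mu$ and are now at most $2^{O(n)}\mu$. Hence $\delta(BV)\le2^{O(n)}$.

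*Recursion.* Let $\pi$ be the orthogonal projection onto $v^\perp$. Project the other $r-1$ columns of $BV$ and multiply them by $\|v\|^2$. This gives an integral basis with defect at most $\delta(BV)$. Reduce it by induction, with parameter $O(n)$, and apply the same transformation to the unprojected columns. Then subtract an integer multiple of $v$ from each of them, so that every resulting column $b$ satisfies $\|b\|\le\|\pi b\|+\|v\|/2$.

Minkowski's theorem, applied to the planar lattice generated by $v$ and $b$, gives $\lambda^2\le2\|v\|\,\|\pi b\|$. Thus $\|v\|\le18p\|\pi b\|$, and so $\|b\|\le10p\|\pi b\|$. The final defect is at most $(10p)^{r-1}$ times that of the reduced projected basis, which gives the stated bound.

Outside the calls of Lemma 2 we perform $O(1)$ operations, so the numbers arising there have size $O(s+n)$. ∎

A general basis is reduced by deforming a nearly orthogonal one into it, $k$ bits at a time. Gradual schemes of this kind are known from fast LLL algorithms, in particular the lift-reduction of Novocin, Stehlé and Villard [18]. Put $\gamma=(20d)^{d^2}$.

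**Proposition 1.** *Let $r\le d$ and $1\le k\le\varphi$. Given a nonsingular $B\in\mathbb Q^{r\times r}$ with entries of size $O(\varphi)$, one can compute a unimodular $U$ with entries of size $O(\varphi)$ and $\delta(BU)\le\gamma$. This takes $O(k+\varphi/k)$ operations on numbers of size $O(\varphi)+2^{O(k)}$.*

*Proof.* Scale $B$ to be integral, and let $\Lambda$ be the sum of the absolute values of its entries. The singular values of $B$ are at most $\Lambda$, and their product is at least $1$. Hence $\Lambda^{1-r}\|x\|\le\|Bx\|\le\Lambda\|x\|$ for all $x$.

Let $J=O(\varphi/k)$ be the least positive integer with $2^{kJ}\ge\Lambda^r$, and define

$$B_j=\begin{pmatrix}2^{kj}B\\ \Lambda I_r\end{pmatrix}\in\mathbb Z^{2r\times r},\qquad0\le j\le J.$$

Then $B_0$ is $2$-close to $I_r$, consecutive matrices are $2^k$-close, and $B_J$ is $2$-close to $B$. Let $\gamma_0=(20r)^{r(r-1)/2}$, and note that $2^r\gamma_0\le\gamma$.

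Start with $U_0=I_r$. By (2), $\delta(B_0U_0)\le2^r\le\gamma$. If $\delta(B_jU_j)\le\gamma$, then $\delta(B_{j+1}U_j)\le2^{kr}\gamma$, again by (2). Lemma 3, with $p=2r$ and $n=O(k)$, now yields a unimodular $U_{j+1}$ with $\delta(B_{j+1}U_{j+1})\le\gamma_0$. Each step costs $O(1)$ operations, and all steps share one precomputation. At the end, $\delta(BU_J)\le2^r\gamma_0\le\gamma$.

The sizes do not accumulate. The columns of $B_jU_j$ are nonzero integer vectors, and the product of their lengths is at most $\gamma\operatorname{vol}(B_J)=2^{O(\varphi)}$. So $B_jU_j$, including its lower block $\Lambda U_j$, has entries of size $O(\varphi)$, uniformly in $j$. ∎

## 5 Truncating the Polytope

Let $P\subseteq\mathbb R^d$ be a full-dimensional polytope with $m$ constraints, and let $c\in\mathbb Z^d$ be nonzero, with all coefficients of size $O(\varphi)$. Put $\zeta=\max\{c^Tx\mid x\in P\}$ and $\tau=\max\{1,w_c(P)\}$. Following the sliding-objective approach of [6, 7, 8], we consider the truncations

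$$P_\ell=\{x\in P\mid c^Tx\ge\zeta-\ell\},\qquad1\le\ell\le\tau.$$

They are full-dimensional and grow with $\ell$. Moreover, $w_c(P_1)\le1$ and $P_\tau=P$.

Fix $Y\in\mathbb Z^{d\times r}$ of rank $r$ with entries of size $O(\varphi)$. The polytope $D_\ell=Y^T(P_\ell-P_\ell)\subseteq\mathbb R^r$ is full-dimensional and symmetric about the origin. Define

$$h_i(\ell)=\max\{z_i\mid z\in D_\ell,\ z_1=\dots=z_{i-1}=0\},\qquad H(\ell)=h_1(\ell)\cdots h_r(\ell).$$

Each $h_i(\ell)$ is the value of a linear program in two points of $P_\ell$, in which $\ell$ occurs only on the right-hand side. Thus $h_i$ is continuous on $[1,\tau]$. It is also positive and nondecreasing.

Let $Z_\ell$ be a matrix whose $i$-th row $z^{(i)}$ attains $h_i(\ell)$. It is triangular, with determinant $H(\ell)$. If $\ell$ has size $O(\varphi)$, Theorem 2 computes $Z_\ell$ with $O(m)$ operations, and its entries have size $O(\varphi)$.

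**Lemma 4.** *Every $y\in\mathbb R^r$ satisfies $\|Z_\ell y\|/d\le w_{Yy}(P_\ell)\le2^d\|Z_\ell y\|$.*

*Proof.* We have $w_{Yy}(P_\ell)=\max\{y^Tz\mid z\in D_\ell\}$. The lower bound holds because $\pm z^{(i)}\in D_\ell$.

For the upper bound, write $z\in D_\ell$ as $\sum_i\lambda_iz^{(i)}$. We claim that $|\lambda_i|\le2^{i-1}$. If this holds for all smaller indices, then $z-\sum_{j<i}\lambda_jz^{(j)}$ lies in $2^{i-1}D_\ell$. Its first $i-1$ coordinates vanish, and its $i$-th coordinate is $\lambda_ih_i(\ell)$. The claim now follows from the definition of $h_i$. Hence $\sum_i|\lambda_i|<2^d$, which gives the bound. ∎

We need to find a truncation at which $H$ has a prescribed constant order of magnitude. Bisection would multiply $m$ by an unbounded factor. Instead, we approximate a lower bound on the product $H$ by $O(\sqrt\varphi)$ linear inequalities, and we refine this approximation a constant number of times.

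**Lemma 5.** *Let $V$ be a positive integer constant. Given $\ell\in[1,\tau]$ of size $O(\varphi)$ with $H(\ell)\le V\le H(\tau)$, one can compute $\ell'\in[\ell,\tau]$ with $2^{-3d}V\le H(\ell')\le V$. This takes $O(m+\sqrt\varphi)$ operations on numbers of size $O(\varphi)$.*

*Proof.* We increase $\ell$ in rounds and maintain a positive integer $E$ with

$$2^{-E}V\le H(\ell)\le V.$$

Initially $H(\ell)$ is a positive rational of size $O(\varphi)$, so we can start with $E=O(\varphi)$. We stop when $E\le3d$. Let $\sigma=\lceil\varphi^{1/(2d)}\rceil\ge2$.

In one round, put $g=\lceil E/(d\sigma)\rceil$, and let $n$ be the largest integer with $2^{gn}H(\ell)\le V$. Then $0\le n\le d\sigma$. For $t\in[\ell,\tau]$ write $\rho_i(t)=h_i(t)/h_i(\ell)\ge1$. Let $\ell'$ be the least $t\in[\ell,\tau]$ such that

$$\sum_{i=1}^r2^{-ge_i}\rho_i(t)\ge r\qquad\text{for all }e\in\mathbb Z_{\ge0}^r\text{ with }e_1+\dots+e_r=n. \tag{4}$$

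By continuity, some $t\in[\ell,\tau]$ has $H(t)=2^{gn}H(\ell)$. This $t$ satisfies (4), by the inequality of arithmetic and geometric means. Hence $\ell'$ exists, and $H(\ell')\le V$.

For a lower bound, choose integers $n_i\ge1$ with $2^{g(n_i-1)}\le\rho_i(\ell')<2^{gn_i}$. If $\sum_in_i\le n$, then some vector $e$ in (4) has $e_i\ge n_i$ for all $i$. Every term of its sum is then smaller than $1$, a contradiction. So $\sum_in_i\ge n+1$, and

$$H(\ell')\ge2^{g(n+1-r)}H(\ell)>2^{-dg}V.$$

We may therefore replace $\ell$ by $\ell'$ and $E$ by $dg\le E/\sigma+d$. After $j$ rounds we have $E\le O(\varphi)/\sigma^j+2d$, so the number of rounds is constant.

The value $\ell'$ is found by one linear program. Its variables are $t\in[\ell,\tau]$ and points $u^{(i)},v^{(i)}\in P_t$ for $1\le i\le r$. We require the first $i-1$ coordinates of $Y^T(u^{(i)}-v^{(i)})$ to vanish, and we substitute its $i$-th coordinate for $h_i(t)$ in (4). All these conditions are linear. Since the $h_i(t)$ have positive coefficients in (4), a value $t$ extends to a feasible solution exactly if it satisfies (4). We minimize $t$.

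There are at most $(d\sigma+1)^d=O(\sqrt\varphi)$ inequalities (4). Their coefficients have size $O(\varphi)$, because $gn\le E$. Computing $2^g$ by repeated squaring, setting up the program and solving it take $O(m+\sqrt\varphi)$ operations. Each of the constantly many rounds increases the size bound by a constant factor. ∎

## 6 A Sublinear Algorithm

We keep the assumptions on $P$ and $c$ from Section 5. The aim is a truncation that has constant width and contains an integer point whenever $P$ does. We maintain a lattice that contains all directions of width at most $f$, and we lower its rank step by step.

**Proposition 2.** *Let $1\le k\le\sqrt\varphi$. One can compute $\ell\in[1,\tau]$ and a unimodular matrix $(y_1,\dots,y_d)$, both of size $O(\varphi)$, such that*

1. *$w_{y_1}(P_\ell)=O(1)$, and*
2. *$P_\ell=P$ or $P_\ell$ contains an integer point.*

*This takes $O(m+\varphi/k)$ operations on numbers of size $O(\varphi)+2^{O(k)}$.*

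*Proof.* Let $f$ be the constant of Theorem 1, and put $V_0=(\gamma df)^d$ and $V=2^{3d+1}V_0$. We run through stages $r=d,d-1,\dots,1$. At the start of stage $r$ we have $\ell$ and a unimodular matrix $(y_1,\dots,y_d)$, such that $Y=(y_1,\dots,y_r)$ satisfies the following invariant.

> (a) Every $g\in\mathbb Z^d$ with $w_g(P_\ell)\le f$ lies in $Y\mathbb Z^r$.
>
> (b) Some nonzero $g\in Y\mathbb Z^r$ has $w_g(P_\ell)=O(1)$.

For $r=d$ we take $\ell=1$ and the identity matrix. Then (b) holds with $g=c$.

In stage $r$, let $H$ and $Z_\ell$ be defined from the current $Y$. We first update $\ell$.

- If $H(\ell)>V$, we keep $\ell$.
- If $H(\tau)\le V$, we set $\ell=\tau$.
- Otherwise we increase $\ell$ by Lemma 5, so that $V_0<H(\ell)\le V$.

Property (a) is preserved, because widths do not decrease with $\ell$. Now apply Proposition 1 to $Z=Z_\ell$. Order the columns $u_1,\dots,u_r$ of the resulting matrix $U$ so that $\|Zu_1\|\le\dots\le\|Zu_r\|$. We have

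$$H(\ell)\le\|Zu_1\|\cdots\|Zu_r\|\le\gamma H(\ell). \tag{5}$$

We claim that $w_{Yu_1}(P_\ell)=O(1)$. In the first case, write the vector from (b) as $g=YUx$ with $x\in\mathbb Z^r\setminus\{0\}$. Then (1) and Lemma 4 give

$$\|Zu_1\|\le\gamma\|ZUx\|\le\gamma d\,w_g(P_\ell)=O(1).$$

In the other two cases, $\|Zu_1\|^r\le\gamma V$ by (5). The claim follows from Lemma 4.

We take the columns of $YU$ as the new $y_1,\dots,y_r$, which keeps the full matrix unimodular. If $\ell=\tau$, we are done. Otherwise $H(\ell)>V_0$, and (5) gives $\|Zu_r\|>\gamma df$. By Lemma 4 and (1), every $x\in\mathbb Z^r$ with $x_r\ne0$ satisfies

$$w_{YUx}(P_\ell)\ge\|ZUx\|/d\ge\|Zu_r\|/(\gamma d)>f.$$

So (a) holds for the new $y_1,\dots,y_{r-1}$. If $r>1$, then (b) holds with $g=y_1$, and we enter the next stage. If $r=1$, then no nonzero integer direction has width at most $f$. In this case $P_\ell$ contains an integer point by Theorem 1.

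There are at most $d$ stages, so the width bound stays constant and $\ell$ and the $y_i$ keep size $O(\varphi)$. Each stage costs $O(m+\sqrt\varphi+k+\varphi/k)=O(m+\varphi/k)$ operations. ∎

Problem 1 is now solved by branching on hyperplanes, as in Lenstra's algorithm [14]. For $d=0$ we only check the constraints. For $d\ge1$ we proceed as follows.

1. If $Ax\le b$ has no real solution, report infeasibility. If $c=0$, replace it by a unit vector.
2. Let $P=\{x\mid2Ax\le2b+\mathbf 1\}$. Compute $\ell$ and $y_1,\dots,y_d$ by Proposition 2.
3. Compute the range of $y_1^Tx$ over $P_\ell$ with two linear programs.
4. Rewrite the integer program in the variables $x_i'=y_i^Tx$. For each integer $j$ in the range, fix $x_1'=j$ and solve the remaining program recursively. Return the best solution found, or report infeasibility if there is none.

### Analysis

The polytope $P$ in step 2 has the same integer points as $Ax\le b$. It is full-dimensional, because every solution of $Ax\le b$ satisfies its constraints strictly. If $P$ contains an integer point, then so does $P_\ell$, and hence $P_\ell$ contains every optimal one. The change of variables in step 4 maps $\mathbb Z^d$ bijectively onto itself. So the algorithm is correct.

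The range in step 3 has length $O(1)$. The recursion tree therefore has constant degree and depth $d$, and all its subproblems have coefficients of size $O(\varphi)$. In total we perform $O(m+\varphi/k)$ operations on numbers of size $O(\varphi)+2^{Ck}$, for a constant $C\ge1$ depending on $d$. Running the algorithm with $\max\{1,\lfloor k/C\rfloor\}$ in place of $k$ changes the operation count only by a constant factor. This proves the main result.

**Theorem 3.** *Fix $d$. Let $A\in\mathbb Z^{m\times d}$, $b\in\mathbb Z^m$ and $c\in\mathbb Z^d$ have entries of size at most $\varphi$, and let $k$ be an integer with $1\le k\le\sqrt\varphi$. Then $\max\{c^Tx\mid Ax\le b,\ x\in\mathbb Z^d\}$ can be solved deterministically with $O(m+\varphi/k)$ arithmetic operations, including division with remainder, on integers of size $O(\varphi+2^k)$. In particular, it can be solved with*

- *$O(m+\varphi/\log\varphi)$ operations on integers of size $O(\varphi)$, and with*
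- *$O(m+\sqrt\varphi)$ operations on integers of size $O(2^{\sqrt\varphi})$.*

### Two Complements

The number of operations can be made independent of $b$ and $c$. We use the proximity theorem of Cook, Gerards, Schrijver and Tardos [5]. It states that, if the integer program and its linear relaxation both have finite optima, then every optimal solution of the relaxation is within $\ell_\infty$-distance $d\Delta$ of an optimal integer solution. Here $\Delta\ge1$ bounds the absolute values of all subdeterminants of $A$.

**Corollary 1.** *In Theorem 3, suppose that the entries of $A$ have size at most $\psi\le\varphi$, and let $1\le k\le\sqrt\psi$. Then $O(m+\psi/k)$ operations on integers of size $O(\varphi+2^k)$ suffice.*

*Proof.* We may assume that the relaxation is feasible. If it is unbounded, only integer feasibility has to be decided, and we set $c=0$. Compute an optimal solution $\bar x$ of the relaxation and move the origin to $\lfloor\bar x\rfloor$. By proximity we may add the constraints $\|x\|_\infty\le\Gamma$, for an integer $\Gamma=2^{O(\psi)}$. The right-hand side of a row $a$ of $A$ is now at least $-\|a\|_1$. If it exceeds $\Gamma\|a\|_1$, the row is redundant and we delete it. All constraints then have size $O(\psi)$.

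Next we shorten $c$ by the method of Frank and Tardos [10]. Let $N=2d\Gamma$. For a rational vector $c$, we construct an integral $\hat c$ of size $O(\psi)$ such that $\hat c^Tz$ and $c^Tz$ have the same sign for all $z\in\mathbb Z^d$ with $\|z\|_1\le N$. We use induction on the support of $c$, and take $\hat c=0$ for $c=0$.

For $c\ne0$, put $\alpha=c/\|c\|_\infty$, $Q=(4N)^d$ and $\alpha'=\lfloor4NQ\alpha\rfloor/(4NQ)$. By Dirichlet's approximation theorem, there are $q\in\{1,\dots,Q\}$ and $v\in\mathbb Z^d$ with $\|q\alpha'-v\|_\infty\le1/(4N)$. Finding them is an integer program in $d+1$ variables with coefficients of size $O(\psi)$, which we solve by Theorem 3.

The residual $e=q\alpha-v$ satisfies $\|e\|_\infty\le1/(2N)$. It vanishes wherever $\alpha$ is $0$ or $\pm1$, so its support is smaller than that of $c$. For $z$ as above we have $|e^Tz|\le1/2$. Thus $c^Tz$ has the sign of $v^Tz$ if the latter is nonzero, and the sign of $e^Tz$ otherwise. So $\hat c=(N\|\hat e\|_\infty+1)v+\hat e$ is as required.

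The vectors $c$ and $\hat c$ order the integer points of the box in the same way. We finish by applying Theorem 3 to a program with coefficients of size $O(\psi)$. ∎

Finally, rounding is needed for a sublinear bound, even for one variable and one constraint. This follows from a standard degree argument.

**Proposition 3.** *A computation tree over $\mathbb Q$ that uses only $+$, $-$, $\times$, exact division and comparisons, and that solves $\max\{x\in\mathbb Z\mid2x\le b\}$ for all integers $0\le b<2^\varphi$, has depth $\Omega(\varphi)$.*

*Proof.* Let $T$ be the depth. Along each of the at most $3^T$ paths, every computed value is a quotient of polynomials in $b$ of degree at most $2^T$. The roots of the nonzero polynomials occurring in tests and divisions cut $[0,2^\varphi)$ into $2^{O(T)}$ points and intervals. On each of these, the output is a single rational function $R(b)$.

The function $R(b)-b/2$ vanishes at the even integers of such an interval, and $R(b)-(b-1)/2$ vanishes at the odd ones. They cannot both be identically zero, so the interval contains $O(2^T)$ integers. Hence $2^\varphi\le2^{O(T)}$. ∎
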